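# Limited-Memory LDLᵀ Factorization of Symmetric Quasi-Definite Matrices Beyond H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limited-memory LDLᵀ factorization of Orban (2013) allows $p$ additional entries per column and is known to exist for H-matrices. We prove that the same factorization exists, in exact arithmetic and without shift, under a strictly weaker condition that compares the matrix with an arbitrary reference factorization. We deduce that it exists for every symmetric quasi-definite matrix whose graph has polynomial growth, provided that a suitable multicolor ordering is used and that $p$ exceeds a bound independent of the order $n$. The preconditioned eigenvalues then lie within $\varepsilon$ of $\pm1$. For a given growth rate, the bound is polynomial in $\log(1/\varepsilon)$ and in the ratio of the off-diagonal row sums to the smallest eigenvalue of the definite blocks. With a random ordering, an additional term polylogarithmic in $n$ suffices with high probability. Some restriction on the ordering is necessary: we construct matrices of order $6p+21$, with bounded condition number and linear growth, on which the factorization breaks down.

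**Key Words:** Preconditioning, Symmetric Quasi-Definite, Incomplete Factorization, Limited-Memory Factorization, H-Matrices, Multicolor Ordering.

## 1 Introduction

A matrix $K$ is symmetric quasi-definite (SQD) if a symmetric permutation brings it to the form

$$\begin{bmatrix}E&C^T\\ C&-F\end{bmatrix}\tag{1.1}$$

with $E$ and $F$ symmetric and positive definite. Either block may be empty. Such matrices have an exact LDLᵀ factorization in every ordering (Vanderbei, 1995). Orban (2013) preconditions them with a limited-memory factorization in which column $j$ keeps its $q_j+p$ largest entries, where $q_j$ is the number of subdiagonal nonzeros in column $j$ of $K$. His main result, Theorem 3.1 in that paper, is that this process does not break down when $K$ is an H-matrix.

The H-matrix assumption limits the coupling between the two blocks. If $E$ and $F$ both equal $\gamma I$, it amounts to $\|\,|C|\,\|_2<\gamma$, which typically fails when $\gamma$ is a regularization parameter. Moreover, the assumption does not weaken as $p$ increases.

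The idea of this paper is that an H-matrix is one that is close, in a componentwise sense, to the trivial factorization $I\cdot\operatorname{diag}(K)\cdot I$, and that any other factorization can play the same role. Theorem 3.2 below gives an existence condition relative to an arbitrary reference $L_0D_0L_0^T$. The choice $L_0=I$ recovers the H-matrix theorem for all $p$ and all orderings.

Our main result, Theorem 4.3, comes from using the exact factors as reference. They are needed in the analysis only. Suppose that

- the eigenvalues of $E$ and $F$ are at least $\gamma>0$,
- the absolute off-diagonal row sums of $K$ are at most $\omega\gamma$, where $\omega\ge1$ is arbitrary, and
- balls of radius $r$ in the graph of $K$ have $O((1+r)^d)$ vertices, as on quasi-uniform meshes in dimension $d$.

We give a multicolor ordering, determined by the graph and $\omega$, for which the unmodified algorithm succeeds once $p$ reaches a threshold of order

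$$(\omega\log 2\omega)^{d(d+1)}+(\omega\log(1/\varepsilon))^d.\tag{1.2}$$

The pivots have the correct signs and the preconditioned eigenvalues lie within $\varepsilon$ of $\pm1$. The threshold depends neither on $n$ nor on how large the diagonal of $K$ is. It is a worst-case bound and is far larger than the values of $p$ used in practice.

Section 2 collects preliminary results. Section 3 proves the general existence theorem and Section 4 derives the memory bounds. Section 5 shows that (1.2) cannot hold for all orderings. Section 6 treats interior-point systems and diagonal shifts, and Section 7 concludes.

### 1.1 Related Research

Existence of incomplete factorizations was established for M-matrices by Meijerink and van der Vorst (1977), and for H-matrices by Manteuffel (1980) and Varga, Saff, and Mehrmann (1980). Lin and Moré (1999) treat the limited-memory rule for definite H-matrices, and Orban (2013) the indefinite case. To our knowledge, this remains the most general published condition for the unmodified algorithm when entries are actually discarded. These proofs compare the elimination with that of an M-matrix. We use the same principle, applied to the deviation from a reference factorization.

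Outside the H-matrix class, breakdown is usually avoided by changing the matrix or the algorithm. Examples are diagonal compensation (Ajiz and Jennings, 1984), intermediate storage (Tismenetsky, 1991), and the two shifts of the signed factorization of Scott and Tůma (2014). The recent analyses of Lister, Mary, and Scott (2026) and Scott and Tůma (2026) concern finite precision.

Decay of *exact* inverses and factors is well understood (Demko, Moss, and Smith, 1984; Krishtal, Strohmer, and Wertz, 2015; Etter, 2020). Our Lemma 2.3 is a result of this kind, proved by the conjugation argument of Combes and Thomas (1973). Decay alone does not control an *incomplete* factorization, because the errors caused by discarded entries propagate. For instance, the a priori bound of Etter (2020) for a level-based incomplete LDLᵀ factorization is conditional on a conjecture about the discarded entries. The role of the inverse factors in this propagation is emphasized by Bollhöfer (2001).

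The closest unconditional result that we know of is due to Schäfer, Sullivan, and Owhadi (2021). They analyze incomplete Cholesky factorization on a prescribed pattern, of radius $O(\log(n/\varepsilon))$, for positive definite matrices derived from elliptic operators. The idea of limiting error propagation by a multicolor ordering is taken from their work. Here the matrix may be indefinite, the pattern is selected by the computed values, and the memory per column is independent of $n$. Our bound does, however, depend on $\omega$. Random orderings were used by Kyng and Sachdeva (2016) in a sampling-based factorization of Laplacians.

### 1.2 Notation

Absolute values and inequalities between matrices are componentwise. The submatrix of $K$ with rows in $\mathcal I$ and columns in $\mathcal J$ is $K(\mathcal I,\mathcal J)$. The comparison matrix $\mathcal M(A)$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A symmetric matrix $A$ is an H-matrix exactly when $\mathcal M(A)$ is positive definite. Logarithms are natural and arithmetic is exact.

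We let $\mathcal G$ be a graph on the index set that has an edge $\{i,j\}$ whenever $i\ne j$ and $k_{ij}\ne0$, and say that $K$ is *supported on* $\mathcal G$. We take $\mathcal G$ connected, since different components do not interact in the factorization. Graph distance is written $\operatorname{dist}$, and $N(r)$ is the largest number of vertices in a closed ball of real radius $r\ge0$.

## 2 Background

**Definition 2.1** *Let $\gamma>0$ and $\omega\ge1$. An SQD matrix $K$ is $(\gamma,\omega)$-SQD if the eigenvalues of $E$ and $F$ in (1.1) are at least $\gamma$, and $\sum_{j\ne i}|k_{ij}|\le\omega\gamma$ for all $i$.*

Every SQD matrix has this property for some $\gamma$ and $\omega$, and the property is invariant under symmetric permutations. Let $\Sigma:=\operatorname{diag}(\operatorname{sign}k_{ii})$. As observed by Gill, Saunders, and Shinnerl (1996), the coupling block cancels in the symmetric part of $\Sigma K$, so that

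$$x^T\Sigma Kx\ge\gamma\|x\|_2^2\qquad\text{for all }x.\tag{2.1}$$

The first lemma records standard facts about M-matrices.

**Lemma 2.2** *Let $\Delta$ be diagonal with positive diagonal, let $T=T^T\ge0$, and suppose that $M:=\Delta-T$ is positive definite. Then*

$$M^{-1}=\sum_{m\ge0}(\Delta^{-1}T)^m\Delta^{-1},\qquad X:=\Delta M^{-1}\Delta-\Delta=\sum_{m\ge0}T(\Delta^{-1}T)^m.\tag{2.2}$$

*Moreover, $M=(\hat D-Y)\hat D^{-1}(\hat D-Y)^T$, where $\hat D=\operatorname{diag}(\hat d_j)$, $Y$ is strictly lower triangular, and*

$$0\le Y\le X,\qquad 0<1/(M^{-1})_{jj}\le\hat d_j\le\Delta_{jj}.$$

**Proof.** The nonnegative symmetric matrix $\Delta^{-1/2}T\Delta^{-1/2}$ has all its eigenvalues below $1$. By the Perron–Frobenius theorem its spectral radius is below $1$, which gives (2.2). The same expansion applies to principal submatrices of $M$.

Let $\mathcal I=\{1,\dots,j-1\}$ and $i\ge j$. Entry $(i,j)$ of the Schur complement of $M(\mathcal I,\mathcal I)$ is $\Delta_{ij}-y_{ij}$, where

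$$y_{ij}:=t_{ij}+T(i,\mathcal I)M(\mathcal I,\mathcal I)^{-1}T(\mathcal I,j).$$

The factorization follows with $\hat d_j=\Delta_{jj}-y_{jj}$ and $Y=(y_{ij})_{i>j}$. The series for $y_{ij}$ is that for $x_{ij}$ with intermediate indices restricted to $\mathcal I$, so $0\le y_{ij}\le x_{ij}$. Finally, $1/\hat d_j$ is the last diagonal entry of the inverse of the leading block of order $j$. The same restriction argument bounds it by $(M^{-1})_{jj}$. □

The next estimate holds with the same constants in every ordering.

**Lemma 2.3** *Let $K$ be $(1,\omega)$-SQD and supported on $\mathcal G$, and set $\mu:=1/(12\omega)$. Let $K=L_0D_0L_0^T$ be its exact factorization, with $D_0=\operatorname{diag}(\delta_j)$, and let $V:=(L_0-I)D_0$. Then*

$$\operatorname{sign}\delta_j=\Sigma_{jj},\qquad|\delta_j|\ge1,\qquad |v_{ij}|\le6\omega^2e^{-4\mu\operatorname{dist}(i,j)}.$$

**Proof.** By (2.1), every principal submatrix of $K$ has an inverse of spectral norm at most $1$. Let $x$ be the last column of the inverse of the leading block of order $j$. Then $x_j=1/\delta_j$, so $|\delta_j|\ge1$. Inequality (2.1), applied to $x$ padded with zeros, gives $\Sigma_{jj}x_j>0$.

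Fix $j$, let $W$ be diagonal with $W_{ii}=e^{4\mu\operatorname{dist}(i,j)}$, and let $K':=WKW^{-1}$. We have $e^{4\mu}-1\le1/(3\omega-1)\le1/(2\omega)$. Hence $K'-K$ has zero diagonal and absolute row and column sums at most $1/2$. It follows that $x^T\Sigma K'x\ge\frac12\|x\|_2^2$ for all $x$, so principal submatrices of $K'$ have inverses of norm at most $2$. The off-diagonal part of $K'$ has norm at most $3\omega/2$.

For $i>j$ and $\mathcal I=\{1,\dots,j-1\}$, the Schur complement formula gives

$$e^{4\mu\operatorname{dist}(i,j)}v_{ij}=k'_{ij}-K'(i,\mathcal I)K'(\mathcal I,\mathcal I)^{-1}K'(\mathcal I,j).$$

The right-hand side is at most $\frac32\omega+\frac92\omega^2\le6\omega^2$ in absolute value. □

We also need a scalar inequality.

**Lemma 2.4** *Suppose that $|a-a_0|\le\hat a-|a_0|$, that $|a'-a_0'|\le\hat a'-|a_0'|$, and that $|d-\delta|\le|\delta|-\hat d$ with $\hat d>0$. Then $d$ has the sign of $\delta$, $|d|\ge\hat d$, and*

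$$\left|\frac{aa'}d-\frac{a_0a_0'}\delta\right|\le\frac{\hat a\hat a'}{\hat d}-\frac{|a_0a_0'|}{|\delta|}.$$

**Proof.** The claims about $d$ are immediate, and they give $|1/d-1/\delta|\le1/\hat d-1/|\delta|$. Since $|a'|\le\hat a'$,

$$|aa'-a_0a_0'|\le|a-a_0|\,|a'|+|a_0|\,|a'-a_0'|\le\hat a\hat a'-|a_0a_0'|.$$

Apply this product rule once more, to $aa'$ and $1/d$. □

## 3 Incomplete LDLᵀ Factorization

Algorithm 3.1 is Algorithm 3.2 of Orban (2013), written in terms of the columns before division by the pivot.

> **Algorithm 3.1** Limited-Memory LDLᵀ Factorization
>
> **Require:** $K=K^T$ of order $n$, and an integer $p\ge0$.
>
> **for** $j=1,\dots,n$ **do**
>
> 1. Set $d_j=k_{jj}-\sum_{m<j}w_{jm}^2/d_m$. If $d_j=0$, the algorithm *breaks down*.
> 2. Set $w_{ij}=k_{ij}-\sum_{m<j}\bar w_{im}\bar w_{jm}/d_m$ for $i>j$.
> 3. Set $\bar w_{ij}=w_{ij}$ for the $q_j+p$ largest of these entries in absolute value (all of them if there are fewer), and $\bar w_{ij}=0$ for the others. Ties are broken arbitrarily.
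> 4. Set $\ell_{ij}=\bar w_{ij}/d_j$ for $i>j$.

The output is the unit lower triangular matrix $L=(\ell_{ij})$ and $D=\operatorname{diag}(d_j)$. Orban also considers a second variant, in which $\bar w_{jm}$ replaces $w_{jm}$ in step 1. All our results apply to both variants.

A *reference* consists of a unit lower triangular matrix $L_0$, a nonsingular matrix $D_0=\operatorname{diag}(\delta_j)$, and thresholds $\theta_1,\dots,\theta_n\in[0,\infty]$. We associate with it

$$V:=(L_0-I)D_0,\qquad\Delta:=|D_0|,\qquad Q:=\mathcal M(L_0)^{-1}=\sum_{m=0}^{n-1}|L_0-I|^m,$$

and the strictly lower triangular matrix $\Theta$ with entries $\Theta_{ij}:=\min(|v_{ij}|,\theta_j)$. We then set

$$S:=|K-L_0D_0L_0^T|+\Theta+\Theta^T,\qquad T:=QSQ^T,\qquad M:=\Delta-T.$$

The matrix $M$ takes over the role of $\mathcal M(K)$.

**Definition 3.1** *A reference is $p$-admissible for $K$ if $M$ is positive definite and, with $X$ as in (2.2),*

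$$\#\{i>j:\ |v_{ij}|+x_{ij}>\theta_j\}\le q_j+p\qquad(j=1,\dots,n).\tag{3.1}$$

**Theorem 3.2** *Let $K$ be symmetric and have a $p$-admissible reference. Then Algorithm 3.1 does not break down, and*

1. *$\operatorname{sign}d_j=\operatorname{sign}\delta_j$ and $|d_j|\ge1/(M^{-1})_{jj}$;*
2. *$|w_{ij}-v_{ij}|\le x_{ij}$ for $i>j$, and every entry discarded from column $j$ satisfies $|w_{ij}|\le\theta_j$;*
3. *$|L^{-1}|^T|D|^{-1}|L^{-1}|\le Q^TM^{-1}Q$.*

**Proof.** We construct an exact factorization that dominates the incomplete one. Take $\hat D$ and $Y$ from Lemma 2.2, note that $\mathcal M(L_0)=I-|V|\Delta^{-1}$, and define

$$\hat L:=\mathcal M(L_0)(I-Y\hat D^{-1}),\qquad U:=(I-\hat L)\hat D.$$

The matrix $U$ is strictly lower triangular. Since $\hat D\le\Delta$ and $0\le Y\le X$,

$$U=|V|\Delta^{-1}\hat D+Y-|V|\Delta^{-1}Y\le|V|+X.\tag{3.2}$$

By construction,

$$\hat L\hat D\hat L^T=\mathcal M(L_0)\,M\,\mathcal M(L_0)^T=\mathcal M(L_0)\,\Delta\,\mathcal M(L_0)^T-S.\tag{3.3}$$

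For $i\ge j$, put

$$\sigma_{ij}:=\sum_{m<j}\left(\frac{u_{im}u_{jm}}{\hat d_m}-\frac{|v_{im}v_{jm}|}{|\delta_m|}\right),$$

and let $G:=K-L_0D_0L_0^T$. Comparing entries on the two sides of (3.3) gives

$$|\delta_j|-\hat d_j=|g_{jj}|+\sigma_{jj},\qquad u_{ij}-|v_{ij}|=|g_{ij}|+\Theta_{ij}+\sigma_{ij}\quad(i>j).\tag{3.4}$$

We prove by induction on $j$ that iteration $j$ is completed and that, for all $i>j$,

$$|d_j-\delta_j|\le|\delta_j|-\hat d_j,\tag{3.5}$$

$$|w_{ij}-v_{ij}|\le u_{ij}-|v_{ij}|-\Theta_{ij},\tag{3.6}$$

$$|\bar w_{ij}-v_{ij}|\le u_{ij}-|v_{ij}|.\tag{3.7}$$

Suppose that this holds for all columns $m<j$. Steps 1 and 2 and the definition of $G$ yield

$$d_j-\delta_j=g_{jj}-\sum_{m<j}\left(\frac{w_{jm}^2}{d_m}-\frac{v_{jm}^2}{\delta_m}\right),\qquad
w_{ij}-v_{ij}=g_{ij}-\sum_{m<j}\left(\frac{\bar w_{im}\bar w_{jm}}{d_m}-\frac{v_{im}v_{jm}}{\delta_m}\right).$$

By Lemma 2.4, the two sums are at most $\sigma_{jj}$ and $\sigma_{ij}$ in absolute value. This remains true if $\bar w_{jm}$ replaces $w_{jm}$ in the first sum. Now (3.4) gives (3.5) and (3.6). In particular, $d_j$ has the sign of $\delta_j$ and $|d_j|\ge\hat d_j>0$.

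By (3.6) and (3.2), $|w_{ij}|\le|v_{ij}|+x_{ij}$. Condition (3.1) therefore implies that at most $q_j+p$ entries of the column exceed $\theta_j$ in absolute value, and step 3 retains all of them. For a retained entry, (3.7) follows from (3.6). For a discarded entry we have $|w_{ij}|\le\theta_j$, so

$$|\bar w_{ij}-v_{ij}|=|v_{ij}|\le\min(|v_{ij}|,\theta_j)+|w_{ij}-v_{ij}|\le u_{ij}-|v_{ij}|.$$

This completes the induction. Items 1 and 2 follow, using Lemma 2.2 and (3.2).

Finally, (3.7) and $|D|\ge\hat D$ give $|L-I|\le U\hat D^{-1}=I-\hat L$. Expanding the inverses in finite Neumann series, we obtain $|L^{-1}|\le\hat L^{-1}$. The left-hand side in item 3 is thus at most $(\hat L\hat D\hat L^T)^{-1}$, which equals $Q^TM^{-1}Q$ by (3.3). □

**Corollary 3.3** *For every $p\ge0$, the symmetric matrices that have a $p$-admissible reference include all symmetric H-matrices, as well as SQD matrices that are not H-matrices.*

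**Proof.** If $K$ is an H-matrix, take $L_0=I$, $D_0=\operatorname{diag}(k_{jj})$ and $\theta_j=\infty$. Then $M=\mathcal M(K)$ and (3.1) holds trivially. If $K$ is tridiagonal and SQD, take its exact factors and $\theta_j=0$. Then $M=\Delta$, $X=0$ and (3.1) holds, however large the off-diagonal entries are. □

Theorem 3.2 therefore strictly contains (Orban, 2013, Theorem 3.1). The two references in this proof are extreme cases. In the next section we use a small positive threshold.

## 4 Memory Requirements

Fix $\mathcal G$ and $\omega\ge1$, and let

$$\mu:=\frac1{12\omega},\qquad b:=\max_i\sum_je^{-\mu\operatorname{dist}(i,j)},\qquad\lambda:=\log(12\omega^2b).$$

Let $\|A\|_*$ be the largest row or column sum of the matrix with entries $|a_{ij}|e^{2\mu\operatorname{dist}(i,j)}$. This norm is monotone in $|A|$ and invariant under transposition. It is submultiplicative by the triangle inequality, and it satisfies

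$$\|A\|_2\le\|A\|_*,\qquad|a_{ij}|\le\|A\|_*e^{-2\mu\operatorname{dist}(i,j)}.$$

Our first bound holds for every graph and every ordering. The ordering enters through the single quantity

$$\Gamma:=\|\mathcal M(L_0)^{-1}\|_*\ge1,$$

where $L_0$ is now the exact unit lower triangular factor of $K$.

**Theorem 4.1** *Let $K$ be $(\gamma,\omega)$-SQD and supported on $\mathcal G$, and let $0<\varepsilon\le1$. If*

$$p\ge N\!\left(30\,\omega\log\frac{72\,\omega^2b\,\Gamma^4}{\varepsilon}\right),\tag{4.1}$$

*then Algorithm 3.1 does not break down, $\operatorname{sign}d_j=\Sigma_{jj}$ and $|d_j|\ge\gamma/2$ for all $j$, and*

$$\|K-LDL^T\|_2\le\varepsilon\gamma,\qquad\big\||D|^{-1/2}L^{-1}KL^{-T}|D|^{-1/2}-\Sigma\big\|_2\le\varepsilon.\tag{4.2}$$

**Proof.** Dividing $K$ by $\gamma$ changes neither $L$ nor $L_0$, so we may assume that $\gamma=1$. Set

$$\tau:=\frac{\varepsilon}{72\omega^2b\Gamma^4},\qquad\theta:=6\omega^2\tau^4,\qquad\zeta:=6\omega^2b\Gamma^2\tau=\frac{\varepsilon}{12\Gamma^2}\le\frac1{12}.$$

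As reference we take the exact factors, with all thresholds equal to $\theta$. Then $S=\Theta+\Theta^T$, and Lemma 2.3 gives

$$\Theta_{ij}\le\theta^{1/4}|v_{ij}|^{3/4}\le6\omega^2\tau e^{-3\mu\operatorname{dist}(i,j)}.$$

Hence $\|S\|_*\le6\omega^2b\tau\le\zeta$ and $\|T\|_*\le\Gamma^2\|S\|_*\le\zeta$. Since $\Delta\ge I$, the matrix $M$ is positive definite, and (2.2) gives

$$\|M^{-1}\|_*\le2,\qquad\|X\|_*\le2\zeta\le1.$$

It follows that $|v_{ij}|+x_{ij}\le12\omega^2e^{-2\mu\operatorname{dist}(i,j)}$. This can exceed $\theta$ only if $e^{2\mu\operatorname{dist}(i,j)}<2\tau^{-4}\le\tau^{-5}$, which forces $\operatorname{dist}(i,j)<30\omega\log(1/\tau)$. By (4.1) there are at most $p$ such indices $i$. The reference is thus $p$-admissible. Theorem 3.2 and Lemma 2.3 give existence and the claims about the pivots.

Let $R:=LDL^T-K$. For $i>j$ we have $r_{ij}=\bar w_{ij}-w_{ij}$, so item 2 of Theorem 3.2 implies

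$$|r_{ij}|\le\min(\theta,|v_{ij}|+x_{ij})\le\Theta_{ij}+x_{ij}.$$

The off-diagonal part of $R$ therefore has $*$-norm at most $3\zeta$. The diagonal of $R$ vanishes in the second variant. In the first, $r_{jj}=-\sum_{m<j}r_{jm}^2/d_m$. Because $|r_{jm}|\le\theta\le\frac12\le|d_m|$, we have $|r_{jj}|\le3\zeta$. In both variants,

$$\|R\|_2\le6\zeta=\frac{\varepsilon}{2\Gamma^2}.$$

Item 3 of Theorem 3.2 gives $\||D|^{-1/2}L^{-1}\|_2^2\le\|Q^TM^{-1}Q\|_*\le2\Gamma^2$. The matrix in the second inequality of (4.2) equals $-|D|^{-1/2}L^{-1}RL^{-T}|D|^{-1/2}$, so its norm is at most $\varepsilon$. □

It remains to make $\Gamma$ small. Color the vertices of $\mathcal G$ greedily so that distinct vertices at distance at most $12\omega\lambda$ receive different colors. This uses at most

$$\chi:=N(12\omega\lambda)$$

colors. An *$\omega$-multicolor ordering* numbers the vertices one color after another, in any order within each color.

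**Lemma 4.2** *The following bounds hold simultaneously for all $(\gamma,\omega)$-SQD matrices supported on $\mathcal G$.*

1. *In an $\omega$-multicolor ordering, $\log\Gamma\le\lambda\chi$.*
2. *For $0<\eta<1$, a uniformly random ordering satisfies $\log\Gamma\le6\omega^2b+\log(2n/\eta)$ with probability at least $1-\eta$.*

**Proof.** By Lemma 2.3, in every ordering the entries of $A:=|L_0-I|$ are bounded by $\bar a_{ij}:=6\omega^2e^{-4\mu\operatorname{dist}(i,j)}$. The matrix $\bar A=(\bar a_{ij})$ satisfies $\|\bar A\|_*\le6\omega^2b=e^\lambda/2$.

For item 1, write $A=A_1+A_2$, where $A_1$ contains the entries that join vertices of the same color. Such vertices are at distance greater than $\lambda/\mu$. Hence

$$\|A_1\|_*\le6\omega^2b\,e^{-\lambda}=\tfrac12,\qquad\|(I-A_1)^{-1}\|_*\le2.$$

With respect to the color classes, $A_1$ is block diagonal and $A_2$ is strictly block lower triangular. Therefore

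$$(I-A)^{-1}=\sum_{m=0}^{\chi-1}\big((I-A_1)^{-1}A_2\big)^m(I-A_1)^{-1}.$$

Since $e^\lambda\ge12$, we obtain $\Gamma\le2\sum_{m<\chi}e^{\lambda m}\le e^{\lambda\chi}$.

For item 2, label rows and columns by vertices. Entry $(i,j)$ of $(I-A)^{-1}$ is at most

$$\bar q_{ij}:=\sum\bar a_{i_0i_1}\cdots\bar a_{i_{m-1}i_m},$$

where the sum runs over all $m\ge0$ and all sequences $i=i_0,\dots,i_m=j$ whose positions in the ordering strictly decrease. This bound does not depend on $K$. A given sequence of $m+1$ distinct vertices has decreasing positions with probability $1/(m+1)!$. Each of the $2n$ weighted row and column sums of $(\bar q_{ij})$ thus has expectation at most

$$\sum_{m\ge0}\frac{\|\bar A\|_*^m}{(m+1)!}\le e^{6\omega^2b}.$$

Markov's inequality and a union bound finish the proof. □

We can now state the main result.

**Theorem 4.3** *Let $c,d\ge1$. There is a constant $c_0$, depending only on $c$ and $d$, with the following property. Let $\mathcal G$ satisfy $N(r)\le c(1+r)^d$ for all $r\ge0$, and let $\omega\ge1$ and $0<\varepsilon\le1$. Then all conclusions of Theorem 4.1 hold for every $(\gamma,\omega)$-SQD matrix supported on $\mathcal G$ in each of the following cases.*

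1. *An $\omega$-multicolor ordering is used and*
$$p\ge c_0\left[(\omega\log2\omega)^{d(d+1)}+\big(\omega\log(1/\varepsilon)\big)^d\right].$$
2. *The ordering belongs to a set, independent of $K$, that contains at least a fraction $1-\eta$ of the $n!$ orderings, where $0<\eta<1$, and*
$$p\ge c_0\left[\omega^{d(d+3)}+\Big(\omega\log\frac n{\varepsilon\eta}\Big)^d\right].$$

**Proof.** Implied constants depend only on $c$ and $d$. Writing $e^{-\mu r}=\int_{\mu r}^\infty e^{-t}\,dt$, we obtain

$$b\le\int_0^\infty e^{-t}N(t/\mu)\,dt\le c\int_0^\infty e^{-t}(1+12\omega t)^d\,dt=O(\omega^d).$$

Hence $\lambda=O(\log2\omega)$ and $\chi=O((\omega\log2\omega)^d)$. By Lemma 4.2, the radius in (4.1) is

$$O\big((\omega\log2\omega)^{d+1}+\omega\log(1/\varepsilon)\big)\quad\text{in case 1},\qquad O\Big(\omega^{d+3}+\omega\log\frac n{\varepsilon\eta}\Big)\quad\text{in case 2}.$$

Apply the bound on $N$ and Theorem 4.1. □

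For fixed $c$, $d$, $\omega$ and $\varepsilon$, case 1 yields a preconditioner with $O(n)$ nonzeros in $O(n)$ arithmetic operations, because column $j$ takes part in $O((q_j+p)^2)$ updates.

Independence of $n$ needs less than polynomial growth. Suppose that $N(r)\le N_0(r)$ for a fixed function $N_0$ with $\log N_0(r)=o(r)$. Then $b\le\sum_{m\ge0}N_0(m)e^{-\mu m}<\infty$. In an $\omega$-multicolor ordering, the right-hand side of (4.1) is then bounded in terms of $N_0$, $\omega$ and $\varepsilon$ alone.

## 5 Stability Considerations

The exact factors decay at a rate that is independent of the ordering, so one might expect Theorem 4.3 to hold in every ordering. It does not. Discarding entries can turn a decaying recurrence into a growing one, even when the largest entries are the ones retained.

**Proposition 5.1** *For every $p\ge0$ and either variant of Algorithm 3.1, there is a positive definite matrix of order $6p+21$ on which the algorithm breaks down with memory parameter $p$. The matrix is $(2^{-9},10^4)$-SQD, its condition number is bounded independently of $p$, and its graph satisfies $N(r)\le8(1+r)$.*

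**Proof.** Let

$$\xi:=\frac{\sqrt{15}}2,\qquad\Phi:=\begin{bmatrix}2&\xi\\-\xi&-2\end{bmatrix},$$

so that $1<\xi<2$, $\Phi^2=\frac14I$ and $\|\Phi\|_2<4$. Put $\Phi_s:=\frac12I$ for $s\le p$ and $\Phi_s:=\Phi$ for $s>p$.

Let $L_1$ be block lower bidiagonal with $2p+10$ diagonal blocks equal to $I_2$, and with $-\Phi_s$ in block position $(s+1,s)$. We call its indices $(s,1)$ and $(s,2)$ *chain indices*. Any product of $m$ consecutive matrices $\Phi_s$ has norm at most $8\cdot2^{-m}$, so $\|L_1^{-1}\|_2\le16$.

Append $2p+1$ *pendant indices*, in the order $a_1,\dots,a_{p+1},b_2,\dots,b_{p+1}$. For $z_1>0$, define

$$z_s:=2^{1-s}z_1\quad(s\le p+1),\qquad z_s:=2z_{s-1}\quad(p+2\le s\le2p+10),$$

and set

$$K:=\begin{bmatrix}L_1L_1^T&B^T\\B&I\end{bmatrix}.$$

The only nonzero in row $a_s$ of $B$ is $z_s$, in column $(s,1)$. The only nonzero in row $b_s$ is $z_s$, in column $(s,2)$. We choose $z_1$ so that

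$$\sum_sz_s^2+\frac{15}{16}\,\iota\sum_{s\ge p+2}z_s^2=1,\tag{5.1}$$

where $\iota=1$ for the first variant and $\iota=0$ for the second.

By (5.1), $z_s\le1$ for all $s$. Since $z_{2p+10}=2^9z_1$, we have $\|B\|_2=z_1\le2^{-9}$, and so $\lambda_{\min}(K)\ge2^{-8}-2^{-9}=2^{-9}$.

The diagonal blocks of $L_1L_1^T$ are $I$ and $I+\Phi_s\Phi_s^T$, and its subdiagonal blocks are $-\Phi_s$. The off-diagonal entry of $\Phi\Phi^T$ is $-4\xi$. The absolute off-diagonal row sums of $K$ are therefore below $17<10^4\cdot2^{-9}$, and its diagonal entries are below $9$. Assign each pendant index to the block to which it is attached. Each block then has at most four vertices, and edges join equal or consecutive blocks. Thus $N(r)\le4(2r+1)$.

We follow the algorithm block by block. As long as no nonzero entry in a chain row has been discarded, the chain pivots equal $1$ and the chain rows agree with $L_1$. For a pendant index $i$, the pair $w_i(s)$ of entries of row $i$ in block $s$ then satisfies

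$$w_i(s)=B(i,\text{block }s)^T+\Phi_{s-1}\bar w_i(s-1),$$

where the last term is absent for $s=1$.

For $s\le p+1$, the nonzero pendant entries of column $(s,1)$ lie in rows $a_1,\dots,a_s$, and those of column $(s,2)$ lie in rows $b_2,\dots,b_s$. All of them equal $z_s$. Each column has at most $p$ nonzeros outside the pattern of $K$, so no nonzero is discarded.

Now let $s\ge p+2$. Suppose that $\bar w_a(s-1)=(z_{s-1},0)^T$ for all $p+1$ indices of type $a$, and that $\bar w_b(s-1)=(0,\pm z_{s-1})^T$ for all $p$ indices of type $b$. This is true for $s=p+2$. Then

$$w_a(s)=z_s\,(1,\,-\xi/2)^T,\qquad w_b(s)=\pm z_s\,(\xi/2,\,-1)^T.$$

The nonzero chain entries in these two columns have absolute value at least $\xi>z_s$, so they are retained.

Column $(s,1)$ of $K$ has one more subdiagonal nonzero than the corresponding column of $L_1$, namely $-4\xi$. Column $(s,2)$ has the same number as in $L_1$. The algorithm therefore retains exactly $p+1$ pendant entries in column $(s,1)$ and $p$ in column $(s,2)$. Since $\xi/2<1$, these are the entries of type $a$ and of type $b$, respectively. The supposition thus holds with $s$ in place of $s-1$.

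Because $(\xi/2)^2=15/16$, the pivot of $a_1$ is $1$ minus the left-hand side of (5.1), which is zero. □

On this family, the given ordering fails with $p=(n-21)/6$. By Theorem 4.3, the same matrices in a multicolor ordering are factored with $p$ bounded by an absolute constant.

## 6 Interior-Point Methods and Diagonal Shifts

Regularized interior-point methods for convex quadratic programs produce the matrices

$$K_2=\begin{bmatrix}H+\Lambda+\rho I&J^T\\J&-\delta I\end{bmatrix}.$$

Here $H$ is positive semidefinite, $\rho,\delta>0$, and the nonnegative diagonal matrix $\Lambda$ depends on the iterate and typically becomes unbounded. Proposition 6.1 of Orban (2013) requires $H$ to be an H-matrix and imposes lower bounds on $\rho$ and $\delta$ that depend on the iterate. Under a growth assumption, memory can replace both requirements.

**Corollary 6.1** *Suppose that the graph of $K_2$ satisfies $N(r)\le c(1+r)^d$. Let $\gamma:=\min(\rho,\delta)$, and let $\omega\ge1$ be such that the absolute off-diagonal row sums of $K_2$ are at most $\omega\gamma$. With the ordering and memory parameter of Theorem 4.3, case 1, Algorithm 3.1 applied to $K_2$ succeeds and (4.2) holds, for every nonnegative diagonal $\Lambda$.*

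**Proof.** The matrix $K_2$ is $(\gamma,\omega)$-SQD, and none of $\gamma$, $\omega$ and the graph depends on $\Lambda$. □

For general SQD matrices, Algorithm 3.3 of Orban (2013) first forms $\tilde K$ with entries $k_{ij}/\sqrt{s_is_j}$, where $s_i$ is the Euclidean norm of column $i$. It then attempts to factor $\tilde K+\alpha\Sigma$ for $\alpha=0,\alpha_{\min},2\alpha_{\min},4\alpha_{\min},\dots$ Theorem 3.2 of that paper guarantees success once $\alpha>\beta^{1/2}$, where $\beta$ is the largest number of nonzeros in a column. With polynomial growth and enough memory, any prescribed positive shift suffices, whatever the conditioning of $K$.

**Corollary 6.2** *Let $K$ be SQD with a graph that satisfies $N(r)\le c(1+r)^d$. Let $0<\alpha_{\min}\le1$ and $\omega:=\beta/\alpha_{\min}$. In an $\omega$-multicolor ordering, and with $p\ge c_0(\omega\log2\omega)^{d(d+1)}$, the shifting procedure terminates with $\alpha\le\alpha_{\min}$.*

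**Proof.** Since $|k_{ij}|\le\min(s_i,s_j)$, the entries of $\tilde K$ are at most $1$ in absolute value. Thus $\tilde K+\alpha_{\min}\Sigma$ is $(\alpha_{\min},\omega)$-SQD. Apply Theorem 4.3 with $\varepsilon=1$. □

## 7 Concluding Remarks

The H-matrix theorem is one case of a comparison principle that applies around any factorization. Applied around the exact factors of an SQD matrix on a graph of polynomial growth, this principle shows that a multicolor ordering and a memory parameter independent of $n$ ensure both existence and accuracy. Proposition 5.1 shows that the ordering cannot be left arbitrary.

We do not claim that the exponent $d(d+1)$ is optimal. Theorem 4.1 applies to minimum degree orderings, to graphs of exponential growth and to matrices with dense rows, but we have not shown that it gives a bound independent of $n$ in those cases. In particular, our results do not explain the success with $p\approx10$ and SYMAMD reported by Orban (2013). Estimating $\Gamma$ for fill-reducing orderings would be a natural next step.
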